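\documentclass[11pt, letterpaper]{article}
\usepackage{mathpazo}
\usepackage{amssymb, amsthm, amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{inftheorem}{Informal Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\Inf}{\operatorname{Inf}}

\title{Learning Truncated Boolean Product Distributions:\\
One Linear Program Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic problem in truncated statistics is to recover the natural parameter
$\bz\in[-R,R]^n$ of a Boolean product distribution when only samples in a set
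$S\subseteq\{0,1\}^n$ are seen. Chauhan and Panageas (2026) solved it in
polynomial time, whatever the mass of $S$, provided that a well-conditioned
family of flips of at most $k$ bits is often feasible. Their proof screens
minimal flips, analyzes a logistic estimator for each surviving flip, chooses
design weights by semidefinite programming, and bounds the error of weighted
least squares.

We give a short proof that needs none of these four stages. Counting the samples
that admit a move, and those that admit its reverse, gives a linear inequality
for $\bz$. One binomial tail bound shows that these inequalities have a solution
and that every solution is accurate. The argument yields the full theorem, with
$e^{kR}$ in place of the stated $e^{2kR}$ in the sample complexity, and the
learner needs to know only $k$ and the confidence level. An example shows that
this dependence on $R$ is optimal.
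\end{abstract}

\section{Introduction}

A sample is \emph{truncated} when observations outside some set $S$ are never
recorded. The statistical task is to undo this bias and recover the distribution
that generated the data. The problem is classical, and it has been studied
intensively from an algorithmic viewpoint since the work of Daskalakis,
Gouleakis, Tzamos and Zampetakis on Gaussians \cite{DGTZ18}.

Fotakis, Kalavasis and Tzamos \cite{FKT22} brought the problem to product
distributions on the hypercube. They showed that learning is efficient under
\emph{fatness}, which asks that flipping any one bit of a sample has a fair
chance of staying in $S$. Fatness fails for sets as simple as a parity class.
Chauhan and Panageas \cite{CP26} overcame this by flipping up to $k$ bits at
once. Their main theorem assumes that some family $\calF$ of flips is both
frequently feasible and well conditioned.

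The learner is not told $\calF$, and this accounts for much of the proof in
\cite{CP26}. Rare flips give unreliable equations for the parameter and are
screened out. The remaining equations may be badly balanced for least squares,
so they are reweighted by a semidefinite program. It is natural to ask:
\begin{center}
\textit{Can the parameter be recovered without first finding a reliable,\\
well-conditioned family of flips?}
\end{center}
We show that it can, by working with inequalities instead of equations.

\subsection{Our Results}

We observe independent samples from $\mu_{\bz\mid S}$, the product distribution
with natural parameter $\bz$ conditioned on $S$, and we have a membership oracle
for $S$. The hypotheses of \cite{CP26} are phrased through the following
quantity, in which $\bx^{\oplus I}$ is $\bx$ with the bits in $I$ flipped.

\begin{definition}[Conditional Influence \cite{CP26}]
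For $I\subseteq[n]$, let
$\Inf_I:=\Pr_{\bx\sim\mu_{\bz\mid S}}(\bx^{\oplus I}\notin S)$.
\end{definition}

Our contribution is a simpler proof of \cite[Theorem~4.1]{CP26}, in the
following form.

\begin{inftheorem}
Suppose that $\|\bz\|_\infty\le R$ and that a family of flips of size at most
$k$ satisfies the influence and conditioning assumptions of \cite{CP26}, with
parameters $\gamma$ and $\lambda_s$. Given
\[
N=\mathcal O\left(\frac{2^ke^{kR}}{\gamma\lambda_s\epsilon^2}
\left(k\log(2n)+\log\frac2\delta\right)\right)
\]
samples, one can write down at most $(2n)^k$ linear inequalities whose solution
set, with probability at least $1-\delta$, contains $\bz$ and lies within
Euclidean distance $\epsilon$ of it.
\end{inftheorem}

The idea is that \emph{an additional valid inequality can only shrink the
solution set}. We give each inequality a margin computed from its own counts,
so that all of them hold at $\bz$, including those from rare flips. The
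inequalities from $\calF$ already confine the solutions to a small ball, and
the others do no harm. Thus the learner has no need to locate $\calF$ or a
substitute for it. The proof consists of a change of variables and a binomial
tail bound, both proved below. The only outside result it uses is that linear
programs can be solved in polynomial time.

Separately, we check that this short argument loses nothing in its dependence
on $R$.

\begin{inftheorem}
For each fixed $k$, estimation to constant accuracy can require
$\Omega(e^{kR})$ samples, even when $\gamma=\lambda_s=1/4$.
\end{inftheorem}

\subsection{Related Work}

The closest work is \cite{CP26}, which contains the only earlier proof of the
theorem that we know. The assumptions, the idea of learning sparse linear forms
of $\bz$ from flips, and the union bound and pigeonhole step that converts
influences into the mass of a signed flip are all due to that paper. Our
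Lemma~\ref{lem:balance} is the pairing argument of its Lemma~C.2, freed from the
restriction to minimal flips. The tail bound in that lemma already scales with
$e^{kR}$, so the smaller exponent can also be extracted from their analysis.
Earlier, \cite{FKT22} characterized identifiability by solving linear equations
in logarithms of probability ratios.

Comparing the number of available moves with the number of reverse moves is an
old device. It underlies the broad histogram relation of statistical physics
\cite{Oli98}, and the pseudolikelihood estimator of Bhattacharya and Ramanan for
the hard-core model is the logarithm of such a ratio
\cite[Proposition~2.3]{BR21}. The square-root form of the Chernoff bound is due
to Okamoto \cite{Oka59}. Estimating through linear constraints that the true
parameter satisfies with high probability is familiar from, for example, the
Dantzig selector \cite{CT07}. What we add is the observation that these tools
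together remove the need for screening, likelihood analysis, design weights and
regression.

\section{Preliminaries}

\subsection{Notation}
Logarithms are natural and $[n]=\{1,\dots,n\}$. A \emph{move} is an element of
\[
\calW:=\{\bw\in\{0,\pm1\}^n:1\le\|\bw\|_1\le k\}.
\]
We have $\calW=-\calW$. Also $|\calW|\le(2n)^k$, because a move is specified by
a list of $k$ signed coordinates, with repetitions allowed. Sums $\bx+\bw$ are
taken in $\mathbb Z^n$, so a sum that leaves the hypercube is not in $S$.

\subsection{Boolean Product Distributions}
For $\bz\in\R^n$ and nonempty $S\subseteq\{0,1\}^n$, the truncated product
distribution is
\[
\mu_{\bz\mid S}(\bx)=\frac{e^{\langle\bx,\bz\rangle}}{Z}\quad(\bx\in S),
\qquad
Z:=\sum_{\bx\in S}e^{\langle\bx,\bz\rangle}.
\]
Probabilities involving $\bx$ refer to this distribution. The \emph{mass} of a
move $\bw$ is
\[
a_{\bw}:=\Pr(\bx+\bw\in S).
\]

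\section{Estimation by Linear Inequalities}\label{sec:main}

We first recall Assumptions~4.1 and~4.2 of \cite{CP26}. Let $\calF$ be a
nonempty family of sets $I\subseteq[n]$ with $1\le|I|\le k$. The first
assumption makes each flip in $\calF$ likely to be feasible, and its proper
subflips much less so.

\begin{assumption}[Bounded Influences]\label{asmp:inf}
For some $\gamma>0$, every $I\in\calF$ satisfies
\[
\Inf_I\le1-2\gamma,
\qquad
\Inf_J\ge1-\frac{\gamma}{2^{|I|}-2}
\quad\text{for all }\varnothing\ne J\subsetneq I.
\]
\end{assumption}

Let $B_I$ be the event that $\bx^{\oplus I}\in S$ while
$\bx^{\oplus J}\notin S$ for all $\varnothing\ne J\subsetneq I$. Let $\bw_I$ be
a move with support $I$ that maximizes $\Pr(B_I,\ \bx^{\oplus I}=\bx+\bw_I)$.
Since $\bx^{\oplus I}-\bx$ equals $-(2\bx-\mathbf 1)$ on $I$, this is the
direction selected in \cite{CP26}, up to a sign that does not affect the second
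assumption.

\begin{assumption}[Flip Directions]\label{asmp:dir}
For some $\lambda_s>0$ and all $\bv\in\R^n$,
\[
\frac1{|\calF|}\sum_{I\in\calF}\langle\bw_I,\bv\rangle^2
\ge\lambda_s\|\bv\|_2^2.
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Let $\mu_{\bz\mid S}$ satisfy Assumptions~\ref{asmp:inf} and~\ref{asmp:dir},
with $\|\bz\|_\infty\le R$. Let $\epsilon,\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:N}
N\ge144\,\frac{2^ke^{kR}}{\gamma\lambda_s\epsilon^2}\,L,
\qquad\text{where}\qquad
L:=\left\lceil k\log(2n)+\log\frac2\delta\right\rceil.
\end{equation}
There is an algorithm which, given $k$, $\delta$, a membership oracle for $S$
and independent samples $\bx^{(1)},\dots,\bx^{(N)}$ from $\mu_{\bz\mid S}$,
runs in time polynomial in $N$ and $(2n)^k$ and outputs $\widehat\bz$ with
$\Pr(\|\widehat\bz-\bz\|_2\le\epsilon)\ge1-\delta$.
\end{theorem}

\noindent\emph{Remark:}
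Since $L\le2(k\log(2n)+\log(4k/\delta))$ and $e^{kR}\le e^{2kR}$, this implies
\cite[Theorem~4.1]{CP26} with $C=288$. The algorithm given there also takes $R$,
$\gamma$ and $\lambda_s$ as inputs. Fat distributions are a special case. If
$\Inf_{\{i\}}\le1-\gamma$ for all $i$, then the singletons satisfy the
assumptions with $k=1$ and parameters $\gamma/2$ and $1/n$. Hence
$\mathcal O(ne^R\log(2n/\delta)/(\gamma\epsilon^2))$ samples suffice, which
recovers \cite[Theorem~3.1]{CP26} as well.

\subsection{Proof Sketch}
Let $N_{\bw}$ count the samples that stay in $S$ when $\bw$ is added. The
complete proof, in Appendix~\ref{app:main}, rests on two facts.
\begin{itemize}
\item Lemma~\ref{lem:balance} says that
$a_{-\bw}=e^{\langle\bw,\bz\rangle}a_{\bw}$.
\item Lemma~\ref{lem:root} implies that, with high probability, every
$\sqrt{N_{\bw}}$ is within $\sqrt L$ of $\sqrt{Na_{\bw}}$, however rare the
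move may be.
\end{itemize}
Together they give an observable upper bound on $\langle\bw,\bz\rangle$, and we
output any vector obeying all these bounds. The moves $\bw_I$ and $-\bw_I$ have
large counts, so their bounds are nearly tight and trap
$\langle\bw_I,\widehat\bz\rangle$ from both sides. Assumption~\ref{asmp:dir},
applied to $\widehat\bz-\bz$, finishes the proof.

\section{Lower Bound on the Dependence on the Width}\label{sec:lower}

This section is not needed for Theorem~\ref{thm:main}. It shows that the factor
$e^{kR}$ there cannot be replaced by $e^{ckR}$ for any $c<1$.

\begin{theorem}\label{thm:lower}
Let $n=2k$ and $R\ge6$. There are a set $S$ and two parameters in $[-R,R]^n$,
both satisfying Assumptions~\ref{asmp:inf} and~\ref{asmp:dir} with
$\gamma=\lambda_s=1/4$, for which the following holds. An estimator that has
$\ell_2$-error at most $1/2$ with probability at least $2/3$ under both
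parameters must use more than $e^{k(R-3)}/10$ samples.
\end{theorem}

\noindent\emph{Remark:}
The mechanism is that of \cite[Theorem~5.1]{CP26}: almost all the mass sits on
one isolated point. That theorem gives $\Omega(ne^{kR/2}/(k^2\epsilon^2))$, and
so also tracks $n$ and $\epsilon$, which we do not.

\subsection{Construction of the Set $S$}
Let $S$ consist of $\mathbf 0$ and all vectors of Hamming weight $k$ in
$\{0,1\}^{2k}$. The two parameters are $-R\mathbf 1$ and $-(R-1)\mathbf 1$, and
$\calF$ is the family of all $k$-subsets of $[2k]$. The verification is in
Appendix~\ref{app:lower}.

\section*{Conclusion and Future Work}
Learning under bounded influences reduces to counting feasible moves and
solving one system of linear inequalities. Minimality of the flips plays no
part in the algorithm: the proof applies to any well-conditioned family of
moves of mass at least $\gamma/2^k$.

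We leave two questions. (i) What is the optimal joint dependence of the sample
complexity on $n$, $k$, $\gamma$ and $\lambda_s$? (ii) For which structured sets
$S$ can a violated inequality be found without listing all moves, so that $k$
may grow with $n$?

\appendix

\section{Omitted Proofs of Section~\ref{sec:main}}\label{app:main}

\subsection{The Algorithm}
For each $\bw\in\calW$, compute
$N_{\bw}:=|\{j\in[N]:\bx^{(j)}+\bw\in S\}|$. Output as $\widehat\bz$ any
solution $\bu\in\R^n$ of
\begin{equation}\label{eq:lp}
\langle\bw,\bu\rangle\ \le\ \beta_{\bw}:=
2\log\frac{\sqrt{N_{-\bw}}+\sqrt L}{\sqrt{N_{\bw}}-\sqrt L}
\qquad\text{for all $\bw\in\calW$ with $N_{\bw}>L$},
\end{equation}
with each $\beta_{\bw}$ rounded up to a rational number by at most $1/N$. If
there is no solution, output $\mathbf 0$. The condition $N_{\bw}>L$ says only
that the denominator is positive.

The counts take at most $N(2n)^k$ membership queries. The numerator and the
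denominator in \eqref{eq:lp} lie in $[1/(2\sqrt N),2\sqrt N]$, so the rounded
values need only $\mathcal O(\log N)$ bits. A system of rational linear
inequalities can be solved, or found infeasible, in time polynomial in its bit
length \cite{Kha79}. This gives the running time in Theorem~\ref{thm:main}.

\subsection{Counting Moves}

\begin{lemma}[Reversing a move]\label{lem:balance}
Every $\bw\in\calW$ satisfies $a_{-\bw}=e^{\langle\bw,\bz\rangle}a_{\bw}$.
\end{lemma}

\begin{lemma}[Square-root Chernoff bound \cite{Oka59}]\label{lem:root}
If $X\sim\operatorname{Bin}(N,a)$ and $L>0$, then
\[
\Pr\left(\bigl|\sqrt X-\sqrt{Na}\bigr|>\sqrt L\right)\le2e^{-L}.
\]
\end{lemma}

\subsubsection{Proof of Lemma~\ref{lem:balance}}
\begin{proof}
The points of $S$ that admit the move $-\bw$ are exactly the points $\bx+\bw$
with $\bx,\bx+\bw\in S$. Therefore
\[
a_{-\bw}=\frac1Z\sum_{\bx\,:\,\bx,\,\bx+\bw\in S}e^{\langle\bx+\bw,\bz\rangle}
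=e^{\langle\bw,\bz\rangle}a_{\bw}.\qedhere
\]
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:root}}
\begin{proof}
We may assume $m:=Na>0$. For every real $\theta$ we have
$\mathbb E e^{\theta X}=(1+a(e^\theta-1))^N\le e^{m(e^\theta-1)}$. Given $r>0$,
take $\theta=\log(r/m)$. Markov's inequality bounds $\Pr(X\ge r)$ when $r>m$,
and $\Pr(X\le r)$ when $r<m$, by
\[
\exp\left(r-m+2r\log\sqrt{m/r}\right)
\le\exp\left(-(\sqrt r-\sqrt m)^2\right),
\]
where we used $\log y\le y-1$. Now take $\sqrt r=\sqrt m\pm\sqrt L$. If
$\sqrt m\le\sqrt L$, the lower deviation is impossible and only the plus sign
is needed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Write $b_{\bw}:=\sqrt{Na_{\bw}}$. Since
$N_{\bw}\sim\operatorname{Bin}(N,a_{\bw})$, Lemma~\ref{lem:root} and a union
bound show that, with probability at least $1-2(2n)^ke^{-L}\ge1-\delta$,
\begin{equation}\label{eq:event}
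\bigl|\sqrt{N_{\bw}}-b_{\bw}\bigr|\le\sqrt L
\qquad\text{for all }\bw\in\calW.
\end{equation}
Assume \eqref{eq:event} from now on.

\medskip\noindent\emph{The system has a solution.}
If $N_{\bw}>L$, then $b_{\bw}\ge\sqrt{N_{\bw}}-\sqrt L>0$ and
$b_{-\bw}\le\sqrt{N_{-\bw}}+\sqrt L$. By Lemma~\ref{lem:balance},
$\langle\bw,\bz\rangle=2\log(b_{-\bw}/b_{\bw})\le\beta_{\bw}$. Thus $\bz$ solves
\eqref{eq:lp}, and rounding up preserves this.

\medskip\noindent\emph{The moves $\pm\bw_I$ are frequent.}
Let $I\in\calF$. By Assumption~\ref{asmp:inf},
\[
\Pr(B_I)\ge(1-\Inf_I)-\sum_{\varnothing\ne J\subsetneq I}(1-\Inf_J)
\ge2\gamma-\gamma=\gamma.
\]
At most $2^k$ moves have support $I$, so the maximizer $\bw_I$ has
$a_{\bw_I}\ge\gamma2^{-k}$. As $|\langle\bw_I,\bz\rangle|\le kR$,
Lemma~\ref{lem:balance} gives $a_{\pm\bw_I}\ge\gamma2^{-k}e^{-kR}$. Put
$\eta:=\epsilon\sqrt{\lambda_s}/6$. Then \eqref{eq:N} yields
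\begin{equation}\label{eq:frequent}
2\sqrt L\le\eta\,b_{\pm\bw_I}.
\end{equation}
Testing Assumption~\ref{asmp:dir} on a coordinate vector shows that
$\lambda_s\le1$, so $\eta\le1/6$. Also $1/N\le\eta$, because
$N\ge b_{\bw_I}^2\ge4/\eta^2$.

\medskip\noindent\emph{Every solution is accurate.}
Let $\bw=\pm\bw_I$ with $I\in\calF$. By \eqref{eq:event} and
\eqref{eq:frequent},
\[
\sqrt{N_{\bw}}-\sqrt L\ge(1-\eta)b_{\bw}>0,
\qquad
\sqrt{N_{-\bw}}+\sqrt L\le(1+\eta)b_{-\bw}.
\]
So the inequality for $\bw$ appears in \eqref{eq:lp}. Subtracting
$\langle\bw,\bz\rangle=2\log(b_{-\bw}/b_{\bw})$ from it, and allowing for the
rounding, we get
\[
\langle\bw,\widehat\bz-\bz\rangle
\le2\log\frac{1+\eta}{1-\eta}+\frac1N
\le\frac{4\eta}{1-\eta}+\eta
\le6\eta=\epsilon\sqrt{\lambda_s}.
\]
This holds for both signs, so Assumption~\ref{asmp:dir} gives
\[
\lambda_s\|\widehat\bz-\bz\|_2^2
\le\frac1{|\calF|}\sum_{I\in\calF}\langle\bw_I,\widehat\bz-\bz\rangle^2
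\le\lambda_s\epsilon^2.\qedhere
\]
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Under either parameter,
\[
q:=\Pr(\bx\ne\mathbf 0)\le4^ke^{-k(R-1)}\le e^{-k(R-3)}\le2^{-k}/4.
\]
At $\bx=\mathbf 0$, every flip of $k$ bits is feasible and no smaller nonempty
flip is. Hence $\Inf_I\le q$ for $|I|=k$ and $\Inf_J\ge1-q$ for $0<|J|<k$, which
gives Assumption~\ref{asmp:inf} with $\gamma=1/4$. The point $\mathbf 0$ lies in
$B_I$ and has mass above $1/2$, so $\bw_I$ is the indicator vector of $I$. With
$\rho:=(k-1)/(4k-2)\in[0,1/4]$, we obtain
\[
\frac1{|\calF|}\sum_{I\in\calF}\langle\bw_I,\bv\rangle^2
=\left(\frac12-\rho\right)\|\bv\|_2^2+\rho\langle\mathbf 1,\bv\rangle^2
\ge\frac14\|\bv\|_2^2,
\]
which is Assumption~\ref{asmp:dir} with $\lambda_s=1/4$.

If $N\le e^{k(R-3)}/10$, then under either parameter all $N$ samples equal
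$\mathbf 0$ with probability at least $9/10$. The parameters are at distance
$\sqrt{2k}>1$. So for one of them, the output of the estimator on the all-zero
input is farther than $1/2$ from it with probability at least $1/2$. Under that
parameter the estimator fails with probability at least $9/20>1/3$.
\end{proof}

\end{document}
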